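# Polynomial-Time Convergence of the Wang–Landau Algorithm with Applications to Approximate Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

The Wang–Landau algorithm learns the masses of the bins of a large state space by penalizing each bin it visits. Its benchmark is the *ideal* flat-histogram chain, which is given those masses in advance. Existing convergence theorems do not say whether the algorithm is efficient whenever this chain is, because the chains met during learning can mix exponentially slowly. We settle this question for finite state spaces. With a problem-independent stepsize and any initialization, the algorithm runs in time polynomial in the instance size and the relaxation time of the ideal chain. After Polyak–Ruppert averaging, its error has the same leading $1/\sqrt T$ bound as the ideal sampler. In contrast, the original flat-histogram schedule can stall for exponentially long when the ideal chain mixes rapidly. The proof adapts a method developed for average-reward $Q$-learning and adds a concentration inequality that needs no mixing away from the solution. As an application, the permanent of a 0/1 matrix can be approximated without annealing.

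## 1 Introduction

Many computations ask for the relative masses of $d$ parts, or *bins*, of a very large set. Examples are the density of states in statistical physics (Berg and Neuhaus 1992), the normalizing constants in simulated tempering (Tan 2017), and the numbers of near-perfect matchings in the algorithm for the permanent (Jerrum, Sinclair, and Vigoda 2004). In each case one would like to run a Markov chain that visits all bins equally often. Doing so requires the unknown masses.

Wang and Landau (2001) break this circle by learning the masses during the run. Let $I(x)$ be the bin of state $x$, and let $K_\theta$ be a Metropolis kernel that down-weights bin $i$ by $e^{-\theta(i)}$. With $e_i$ the $i$-th unit vector, their update is
$$
X_{t+1}\sim K_{\theta_t}(X_t,\cdot),\qquad \theta_{t+1}=\theta_t+\alpha_t\,e_{I(X_{t+1})}. \tag{1}
$$
The target is the vector $\theta^*$ of log-masses, up to an additive constant. The error is therefore measured in the span semi-norm $\|v\|_{\rm sp}=\max_i v(i)-\min_i v(i)$.

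We call $K_{\theta^*}$ the *ideal chain*. Dayal et al. (2004) simulated it on Ising models and reported that the tunneling time of (1) scales like that of the ideal chain. This suggests a basic question: **does (1) converge in polynomial time whenever the ideal chain mixes in polynomial time?** We know of no earlier answer. Table 1 lists the closest results.

| Reference | Guarantee | Polynomial bound from the ideal chain |
|---|---|---|
| Liang, Liu, and Carroll (2007); Atchadé and Liu (2010) | Almost sure convergence | ✗ |
| Liang (2010); Fort et al. (2015); Tan (2017) | Central limit theorems, optimal asymptotic variance | ✗ |
| Jacob and Ryder (2014) | Flat histogram in finite expected time | ✗ |
| Fort et al. (2014) | Exit times in a three-state model | ✗ |
| Dai and Liu (2020) | Rate from strong convexity on a compact set of weights | ✗ |
| **This work** | Finite-time bounds from any initialization | ✓ |

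*Table 1: Guarantees for the Wang–Landau algorithm and its variants.*

The general convergence proofs assume a minorization or drift condition that holds uniformly over the relevant weights $\theta$. Finite-time theory for iterate-dependent Markov noise makes similar uniform assumptions (Karimi et al. 2019). The resulting constants are exponentially large in the very problems for which (1) is used. For instance, take a path of $d$ states, each its own bin, with mass $e^{-R}$ at the midpoint and $1$ elsewhere. The ideal chain relaxes in $O(d^2)$ steps, while $K_0$ needs $\Omega(e^R)$.

The stepsize is a second difficulty. The choice $\alpha_t\approx d/t$ is asymptotically optimal (Belardinelli and Pereyra 2007; Fort et al. 2015). However, its sum is only about $d\log t$, so it needs $e^{\Omega(R/d)}$ steps to remove an initial error $R$.

Our approach comes from reinforcement learning. In average-reward $Q$-learning, as in (1), the iterates drift along the all-ones vector and converge only in span. Naskar, Thoppe, and Gupta (2025), building on Li et al. (2023), obtain optimal rates there from a universal stepsize and Polyak–Ruppert averaging (Polyak and Juditsky 1992). They write the error as a contracting linear recursion plus a perturbation that is sandwiched coordinatewise. Since the span does not respect coordinatewise order, they subtract an element of its kernel and bound the perturbation in a monotone norm.

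We apply this method to (1). Their theorem itself does not apply: it assumes a piecewise linear update, a mixing chain independent of the iterates, and a given rate for the raw iterates. Our main technical task is to do without the last two assumptions.

Our **main contributions** are as follows.

1. We prove that the Wang–Landau algorithm **runs in polynomial time whenever the ideal chain mixes rapidly**. With a tuned constant stepsize, the time is linear in the ideal relaxation time, up to logarithms.

2. With a **parameter-free stepsize**, the burn-in remains polynomial, and the averaged iterates have the **leading error bound of the ideal sampler**.

3. We show that the **original flat-histogram schedule has no such guarantee**, even when it starts at the exact answer.

4. We obtain an **annealing-free approximation scheme for the permanent**.

## 2 Problem Setup and Our Goal

Let $\mathcal X$ be a finite set with a positive measure $\mu$, and let $I:\mathcal X\to[d]$ be onto, with $d\ge2$. We identify $v\in\mathbb R^d$ with the function $x\mapsto v(I(x))$ and write $\mathbf 1$ for the all-ones vector. Define
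$$
\theta^*(i)=\log\mu(I^{-1}(i)),\qquad \mu_\theta(x)=\mu(x)e^{-\theta(I(x))},\qquad \pi_\theta=\mu_\theta/\mu_\theta(\mathcal X).
$$
Then $\pi:=\pi_{\theta^*}$ gives mass $1/d$ to every bin. Let $\pi_{\min}=\min_x\pi(x)$.

For each $\theta$ we have a Markov kernel $K_\theta$, and we put $K:=K_{\theta^*}$. The conductances and Dirichlet form of $K_\theta$ are
$$
c_\theta(x,y)=\mu_\theta(x)K_\theta(x,y),\qquad 
\mathcal E_\theta(f)=\tfrac12\sum_{x,y}\pi_\theta(x)K_\theta(x,y)\big(f(x)-f(y)\big)^2 .
$$

We run (1) from an arbitrary fixed pair $(\theta_0,X_0)$. Let $\mathcal F_t$ be the history up to time $t$, and set
$$
R_t=\|\theta_t-\theta^*\|_{\rm sp},\qquad R=R_0,\qquad A_{s:t}=\sum_{k=s}^{t-1}\alpha_k .
$$
If $R_t\le\varepsilon$, then $\theta_t$ gives every ratio of bin masses within a factor $e^{\varepsilon}$.

As in the original algorithm, the stepsizes lie in $\{1,\frac12,\frac14,\dots\}$. We consider a *constant* schedule $\alpha_t\equiv\alpha$ and, for a fixed $a\in(1/2,1)$, the *universal* schedule
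$$
\alpha_t=2^{-\lceil a\log_2(t+1)\rceil},\qquad\text{so that}\qquad \tfrac12(t+1)^{-a}<\alpha_t\le(t+1)^{-a}. \tag{2}
$$
The Polyak–Ruppert tail average is
$$
\bar\theta_T=\frac1T\sum_{t=T+1}^{2T}\theta_t .
$$

Our goal is to reach error $\varepsilon$ in time polynomial in $1/\varepsilon$, the relaxation time of $K$, and the size parameters $d$, $R$, and $\log(1/\pi_{\min})$. When $\mu$ is counting measure and $\theta_0=0$, the last two parameters are at most $\log(d|\mathcal X|)$.

## 3 Main Results and Applications

Section 3.1 gives the assumptions and convergence theorems. Section 3.2 treats the original schedule, and Section 3.3 gives two applications. Throughout, $c$ and $C$ denote positive constants that may change from line to line. They are absolute, except that under (2) they may depend on $a$.

### 3.1 Polynomial-Time and Parameter-Free Convergence of (1)

We make three assumptions.

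- **$\mathcal A_1$ (Reversible kernels).** For every $\theta$, the function $c_\theta$ is symmetric, $K_\theta(x,x)\ge1/2$ for all $x$, and $K_{\theta+b\mathbf 1}=K_\theta$ for all $b\in\mathbb R$.
- **$\mathcal A_2$ (Monotone conductances).** If $\theta\le\theta'$ coordinatewise, then $c_\theta(x,y)\ge c_{\theta'}(x,y)$ for all $x\ne y$.
- **$\mathcal A_3$ (Ideal relaxation time).** There is $\tau<\infty$ such that $\operatorname{Var}_\pi(f)\le\tau\,\mathcal E_{\theta^*}(f)$ for all $f$.

**Remark 3.1.** Assumptions $\mathcal A_1$ and $\mathcal A_2$ hold for Metropolis–Hastings with any lazy proposal $q$. In that case $c_\theta(x,y)=\min\{\mu_\theta(x)q(x,y),\mu_\theta(y)q(y,x)\}$ for $x\neq y$. Laziness implies $\tau\ge1$. Assumption $\mathcal A_3$ is the only mixing hypothesis, and it concerns a single kernel.

For an integer $T\ge1$ and $\delta\in(0,1)$, let
$$
\ell=d\log(2dT)+\log\frac1{\delta\pi_{\min}},\qquad H=\tau d\,\ell .
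$$

**Theorem 3.2 (Constant stepsize).** *Assume $\mathcal A_1$–$\mathcal A_3$. Let $\alpha_t\equiv\alpha$ and $\varepsilon\in(0,1]$. If*
$$
\alpha T\ge d\Big(R+\log\frac{12d}{\varepsilon}\Big)\qquad\text{and}\qquad \tau d\,\alpha\,(\alpha T+\ell)\le c\,\varepsilon^2,
$$
*then $\|\theta_T-\theta^*\|_{\rm sp}\le\varepsilon$ with probability at least $1-\delta$.*

**Remark 3.3 (Linear dependence on $\tau$).** Both conditions can be met with
$$
T=\tilde O\Big(\tau\,d^2(1+R)\Big[d(1+R)+\log\frac1{\pi_{\min}}\Big]\varepsilon^{-2}\Big).
$$
The vector of visit counts is $(\theta_T-\theta_0)/\alpha$, whose span is then at most $(R+1)/\alpha$. So if also $\alpha T\ge5d(R+1)$, every count is within 20% of $T/d$.

To state the next theorem, let $\phi_j(x)=d\cdot 1\{I(x)=j\}-1$. For the stationary ideal chain $(X^*_t)$, define
$$
\sigma_j^2=\lim_{n\to\infty}\frac1n\operatorname{Var}\Big(\sum_{t=1}^n\phi_j(X_t^*)\Big),\qquad \sigma=\max_j\sigma_j .
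$$
Thus $\sigma_j^2$ is the asymptotic variance of the logarithm of the ideal chain's visit frequency to bin $j$. By $\mathcal A_3$, we have $\sigma^2\le2\tau d$.

**Theorem 3.4 (Parameter-free stepsize).** *Assume $\mathcal A_1$–$\mathcal A_3$ and use schedule (2). Suppose that*
$$
T^{1-a}\ge C(dR+\ell)\qquad\text{and}\qquad T^{2a-1}\ge C\,\tau\,d^{1/(1-a)} . \tag{3}
$$
*Then, with probability at least $1-\delta$,*
$$
\max_{T\le t\le2T}\|\theta_t-\theta^*\|_{\rm sp}\le C\sqrt{H/T^{a}} \tag{4}
$$
*and*
$$
\|\bar\theta_T-\theta^*\|_{\rm sp}\le 2\sigma\sqrt{\frac{2\log(4d/\delta)}{T}}+CH^2\Big(\frac1{T^{a}}+\frac1{T^{1-a/2}}\Big). \tag{5}
$$

**Remark 3.5 (Rate of the ideal sampler).** The first term in (5) is the Gaussian union bound for the log-histogram of $T$ steps of the ideal chain. The second term is $o(1/\sqrt T)$. For $a=2/3$, it decays as $T^{-2/3}$ up to logarithms.

**Remark 3.6 (No tuning).** Schedule (2) uses none of $\tau$, $R$, $d$, $\varepsilon$, or $T$. For $a=3/4$, condition (3) holds once $T\ge C[(dR+\ell)^4+\tau^2d^8]$. The exponent of $\tau$ in the time needed for (3) and (4) tends to $1$ as $a\to1$, at the cost of larger exponents in the size parameters.

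### 3.2 The Original Flat-Histogram Schedule

Wang and Landau start with $\alpha=1$ and halve it only when the histogram over all bins is nearly flat. The next result shows that the first halving can take exponentially long.

**Theorem 3.7.** *For every large even $n$, there is a Metropolis instance satisfying $\mathcal A_1$–$\mathcal A_3$ with*
$$
|\mathcal X|=2n+1,\qquad d=3,\qquad R=0,\qquad \pi_{\min}=\frac2{9n},\qquad \tau\le9n^3,
$$
*and an initial state with the following property. With probability at least $1-e^{-cn}$, iteration (1) with $\alpha_t\equiv1$ leaves one bin unvisited for $e^{cn}$ steps.*

Hence some upper bound on $\alpha$ is necessary in Theorem 3.2. On the same instance, schedule (2) succeeds in time polynomial in $n$.

### 3.3 Applications

**The permanent.** Let $G$ be a bipartite graph on $n+n$ vertices that has a perfect matching. Let $\mathcal X$ consist of its perfect and near-perfect matchings, with counting measure. The bins are the nonempty classes of matchings with the same uncovered vertices.

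Jerrum, Sinclair, and Vigoda (2004, Theorem 3.1) study a lazy Metropolis chain on $\mathcal X$ that adds, deletes, or slides one edge. They prove that its mixing time is polynomial in $n$ when the weights give all bins equal mass. To find such weights, they anneal from the complete bipartite graph to $G$. This stage can be dropped.

**Corollary 3.8.** *Run (1) with this chain, $\theta_0=0$, and schedule (2) on $n$ induced subgraphs of $G$. This gives a fully polynomial randomized approximation scheme for the number of perfect matchings of $G$.*

We do not claim a better running time. The corollary illustrates a general principle: once a chain is shown to mix rapidly under its ideal weights, no problem-specific procedure is needed to learn them.

**Simulated tempering.** Take $\mathcal X=\Omega\times[d]$ and $\mu(u,i)=e^{-\beta_iU(u)}$, with one bin per temperature. Then $\theta^*$ is the vector of log-partition functions. Theorem 3.4 estimates their differences using only the relaxation time of the full, correctly weighted tempering chain. No hypothesis on any sub-ladder of temperatures is required.

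## 4 Proof Outline

This section states the lemmas behind Theorems 3.2 and 3.4, and Appendix A proves them. Appendix B proves Theorem 3.7 and Corollary 3.8. The main argument has four steps.

1. Remove a multiple of $\mathbf 1$ from the error and obtain a contracting linear recursion.
2. Control the noise in that recursion using only the ideal chain.
3. Deduce a bound on the raw iterates in the monotone norm $\|\cdot\|_\infty$.
4. Split the averaged error into a linear term and a quadratic perturbation.

Steps 1 and 4 follow the plan of Naskar, Thoppe, and Gupta (2025). Steps 2 and 3 replace their assumptions on mixing and on the raw iterates.

**Step 1 (Raw Error Recursion).** Define
$$
S(\theta)=\frac1d\sum_ie^{\theta(i)-\theta^*(i)},\qquad w_\theta=\frac{e^{\theta-\theta^*}}{S(\theta)}\in(0,d]^d .
$$
Thus $\log w_\theta$ is the error after subtracting the kernel element $(\log S(\theta))\mathbf 1$. Let
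$$
S_t=S(\theta_t),\qquad \Delta_t=w_{\theta_t}-\mathbf 1,\qquad \eta_t=e^{\alpha_t}-1\in[\alpha_t,2\alpha_t],
$$
$$
\rho_t=w_{\theta_t}(I(X_{t+1})),\qquad \omega_t=\rho_t\big(e_{I(X_{t+1})}-\mathbf 1/d\big).
$$

**Lemma 4.1.** *For all $t$,*
$$
S_{t+1}=S_t\Big(1+\frac{\eta_t\rho_t}{d}\Big),\qquad \Delta_{t+1}=\frac{S_t}{S_{t+1}}\,(\Delta_t+\eta_t\omega_t). \tag{6}
$$
*For $s\le t$, we have $S_s/S_t\le\exp(R_s-A_{s:t}/d)$. If $\|\Delta_t\|_\infty\le1/2$, then $R_t\le4\|\Delta_t\|_\infty$.*

This contraction holds along every trajectory, whether or not the chain mixes. Viewing the exponentiated iterates as accumulated importance weights is familiar from self-healing umbrella sampling (Fort et al. 2017).

**Step 2 (Concentration Without Uniform Mixing).** Call $V:\mathbb R^d\times\mathcal X\to\mathbb R$ *admissible* if
$$
\pi_\theta\big((e^{2V(\theta,\cdot)}-1)f^2\big)\le\mathcal E_\theta(f)\qquad\text{for all }\theta\text{ and }f .
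$$

**Lemma 4.2.** *Use either schedule. Let $0\le s<t\le2T$, and let $V_s,\dots,V_{t-1}$ be deterministic admissible functions. Then*
$$
\mathbb E\Big[\exp\sum_{k=s}^{t-1}V_k(\theta_k,X_{k+1})\,\Big|\,\mathcal F_s\Big]\le\Big(\frac{(1+8T^2)^d\,e^{R_s+A_{s:t}}}{\pi_{\min}}\Big)^{1/2}.
$$

For a fixed kernel, this is the spectral method for Chernoff bounds (Gillman 1998; Lezaud 1998). Two facts extend it to (1). The weight update is injective on pairs $(\theta,x)$, and $\theta_t$ can take only $T^{O(d)}$ values.

**Lemma 4.3.** *Suppose that, for every $\theta$, the function $\varphi=\varphi(\theta,\cdot)$ satisfies $\pi(\varphi)=0$, $|\varphi|\le1$, and $\pi(\varphi^2)\le v\le1$. Let $\varepsilon\in(0,1]$ and $0\le\lambda\le\varepsilon/(16\tau d)$. Then $V=\lambda w_\theta(\varphi-\varepsilon v)$ is admissible.*

The usual comparison argument (Holley and Stroock 1987) loses a factor $\max w_\theta/\min w_\theta$, which can be exponentially large. Our noise carries the factor $w_\theta$, which converts $\pi_\theta$-averages into $\pi$-averages. We therefore lose only $\max w_\theta\le d$.

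**Step 3 (Bounding the Raw Iterates).** The weights obtained by unrolling (6) are positive and increasing. One-sided coordinatewise bounds on the noise therefore pass to $\Delta_t$.

**Lemma 4.4.** *Use either schedule and fix $\varepsilon\in(0,1]$. With probability at least $1-\delta/8$, for all $0\le s<t\le2T$,*
$$
\|\Delta_t\|_\infty\le d\,e^{R_s-A_{s:t}/d}+\varepsilon+\frac{C\tau d\,\alpha_s(\ell+R_s+A_{s:t})}{\varepsilon}. \tag{7}
$$

Theorem 3.2 follows from one application of this lemma. Two applications give the next result.

**Lemma 4.5.** *Under (2) and (3), the number $r:=\sqrt{H/T^a}$ is at most $1$. For a constant $C_1$ depending only on $a$, the event*
$$
\mathcal G=\Big\{\|\Delta_t\|_\infty\le\min\{\tfrac12,C_1r\}\ \text{ for all }T\le t\le2T\Big\}
$$
*has probability at least $1-\delta/4$.*

**Step 4 (Analysis of the Averaged Error).** On $\mathcal G$, the nonlinear perturbation is quadratic in the raw error.

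**Lemma 4.6.** *Under (2) and (3), on $\mathcal G$,*
$$
\Big\|\bar\theta_T-\theta^*-\frac dT\sum_{t=T}^{2T-1}\omega_t\Big\|_{\rm sp}\le C\big(r^2+d\,r\,T^{a-1}\big).
$$

We bound the linear term by the Poisson-equation method (Benveniste, Métivier, and Priouret 1990). The equation is solved for the ideal chain only.

**Lemma 4.7.** *Under (2) and (3), the following holds on $\mathcal G$, outside an event of probability at most $3\delta/4$:*
$$
\Big\|\frac dT\sum_{t=T}^{2T-1}\omega_t\Big\|_\infty\le\sigma\sqrt{\frac{2\log(4d/\delta)}T}+CH^2\big(T^{-a}+T^{a/2-1}\big).
$$

Lemmas 4.5–4.7 together give Theorem 3.4.

## 5 Conclusions and Future Directions

Rapid mixing of the ideal flat-histogram chain is enough for the Wang–Landau algorithm to learn its weights in polynomial time. A universal stepsize suffices, and averaging recovers the ideal sampler's leading error bound. Waiting for a flat histogram before reducing the stepsize can destroy this guarantee.

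We have treated finite state spaces and lazy reversible kernels, and we have not optimized the exponents of $d$ and $R$. Continuous spaces, the sharp burn-in, and the overlapping updates used in metadynamics remain open.

## Appendix A: Proofs of Theorems 3.2 and 3.4

We first record a consequence of $\mathcal A_1$ and $\mathcal A_2$. Since $c_{\theta+b\mathbf 1}=e^{-b}c_\theta$, for $x\ne y$ we have
$$
e^{-\max(\theta'-\theta)}c_\theta(x,y)\le c_{\theta'}(x,y)\le e^{-\min(\theta'-\theta)}c_\theta(x,y). \tag{8}
$$
So the off-diagonal entries of $K_\theta$ and $K_{\theta'}$ agree within a factor $\exp\|\theta'-\theta\|_{\rm sp}$. In particular,
$$
\|K_{\theta'}f-K_\theta f\|_\infty\le C\|\theta'-\theta\|_{\rm sp}\|f\|_\infty\qquad\text{if }\|\theta'-\theta\|_{\rm sp}\le2 . \tag{9}
$$

### Step 1 (Raw Error Recursion)

**Proof of Lemma 4.1.** Let $W_t=e^{\theta_t-\theta^*}$. By (1),
$$
W_{t+1}=W_t+\eta_tS_t\rho_t\,e_{I(X_{t+1})}.
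$$
Averaging the coordinates gives the first identity in (6). Since $S_t\Delta_t=W_t-S_t\mathbf 1$, we also get $S_{t+1}\Delta_{t+1}=S_t\Delta_t+\eta_tS_t\omega_t$, which is the second.

Step $k$ raises the coordinate mean of $\theta_k$ by exactly $\alpha_k/d$. Jensen's inequality therefore gives $\log S_t\ge\min(\theta_s-\theta^*)+A_{s:t}/d$. Also $\log S_s\le\max(\theta_s-\theta^*)$. This proves the bound on $S_s/S_t$.

Finally, $R_t=\|\log(\mathbf 1+\Delta_t)\|_{\rm sp}$, and $|\log(1+u)|\le2|u|$ for $|u|\le1/2$. ∎

### Step 2 (Concentration Without Uniform Mixing)

**Proof of Lemma 4.2.** By $\mathcal A_1$, the operator $K_\theta$ is self-adjoint on $L^2(\pi_\theta)$, with spectrum in $[0,1]$. For admissible $V$ and any $f$,
$$
\pi_\theta\big(e^{2V}(K_\theta f)^2\big)\le\pi_\theta\big((K_\theta f)^2\big)+\mathcal E_\theta(K_\theta f)=\big\langle f,K_\theta^2(2-K_\theta)f\big\rangle_{\pi_\theta}\le\pi_\theta(f^2). \tag{10}
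$$
The last step uses $u^2(2-u)\le1$ on $[0,1]$.

Condition on $\mathcal F_s$. For $s\le k\le t$, define
$$
p_k(\theta,x)=\mathbb E\Big[e^{\sum_{m=s}^{k-1}V_m(\theta_m,X_{m+1})}\,1\{\theta_k=\theta,X_k=x\}\,\Big|\,\mathcal F_s\Big],\qquad Q_k=\sum_{\theta,x}\frac{p_k(\theta,x)^2}{\pi_\theta(x)} .
$$
Each $p_k$ has finite support. Initially, $Q_s=1/\pi_{\theta_s}(X_s)\le e^{R_s}/\pi_{\min}$.

Fix $k$ and let $f_\theta=p_k(\theta,\cdot)/\pi_\theta$. The map $(\theta,y)\mapsto(\theta+\alpha_ke_{I(y)},y)$ is injective. Using reversibility, we get
$$
p_{k+1}(\theta+\alpha_ke_{I(y)},y)=e^{V_k(\theta,y)}\sum_xp_k(\theta,x)K_\theta(x,y)=e^{V_k(\theta,y)}\,\pi_\theta(y)\,K_\theta f_\theta(y).
$$
Moreover, $\pi_{\theta+\alpha_ke_{I(y)}}(y)\ge e^{-\alpha_k}\pi_\theta(y)$, because the update decreases the normalizing constant. Hence, by (10),
$$
Q_{k+1}\le e^{\alpha_k}\sum_\theta\pi_\theta\big(e^{2V_k}(K_\theta f_\theta)^2\big)\le e^{\alpha_k}\sum_\theta\pi_\theta(f_\theta^2)=e^{\alpha_k}Q_k .
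$$
Thus $Q_t\le e^{R_s+A_{s:t}}/\pi_{\min}$.

Each coordinate of $\theta_t-\theta_s$ is an integer multiple of $\alpha_{t-1}$ in $[0,A_{s:t}]$. For both schedules, $A_{s:t}/\alpha_{t-1}\le8T^2$. So $\theta_t$ has at most $N=(1+8T^2)^d$ possible values. Each $\pi_\theta$ has total mass one, so Cauchy–Schwarz gives $\sum_{\theta,x}p_t(\theta,x)\le(NQ_t)^{1/2}$. This is the claim. ∎

**Proof of Lemma 4.3.** Fix $\theta$, and put $w=w_\theta$ and $Z=\pi(1/w)$. Then $\pi_\theta=\pi/(Zw)$.

Let $\theta'=\theta^*+\log w$. This differs from $\theta$ by a multiple of $\mathbf 1$, so $\mathcal E_\theta=\mathcal E_{\theta'}$. Since $w\le d$, (8) gives $c_{\theta'}\ge c_{\theta^*}/d$ off the diagonal. The measures $\mu_{\theta'}$ and $\mu_{\theta^*}$ have total masses $dZ$ and $d$. Therefore
$$
Z\,\mathcal E_\theta(f)\ge\frac{\mathcal E_{\theta^*}(f)}{d}\ge\frac{\operatorname{Var}_\pi(f)}{\tau d}. \tag{11}
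$$

Let $u=\varphi-\varepsilon v$. Then $|u|\le2$, $\pi(u^2)\le2v$, and $|2V|\le4\lambda d\le1$. Hence $e^{2V}-1\le2V+4V^2$, and
$$
Z\,\pi_\theta\big((e^{2V}-1)f^2\big)\le2\lambda\,\pi(uf^2)+4\lambda^2d\,\pi(u^2f^2). \tag{12}
$$
Write $m=\pi(f)$ and $D=\operatorname{Var}_\pi(f)$. Expanding $f$ around $m$ and using $\pi(\varphi)=0$ gives
$$
\pi(\varphi f^2)\le2|m|\sqrt{vD}+D\le\frac{\varepsilon vm^2}2+\frac{3D}\varepsilon .
$$
Consequently, $\pi(uf^2)\le-\varepsilon vm^2/2+3D/\varepsilon$. Also, $f^2\le2m^2+2(f-m)^2$ gives $\pi(u^2f^2)\le4vm^2+8D$. The right side of (12) is thus at most
$$
\lambda vm^2(16\lambda d-\varepsilon)+D\Big(\frac{6\lambda}{\varepsilon}+32\lambda^2d\Big)\le\frac{D}{2\tau d}.
$$
Comparison with (11) completes the proof. ∎

### Step 3 (Bounding the Raw Iterates)

**Proof of Lemma 4.4.** Fix a bin $j$ and a sign, and let
$$
y_k=\eta_k\big(\pm\omega_k(j)-\varepsilon\rho_k/d\big).
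$$
Fix $0\le m<t\le2T$. For $m\le k<t$, apply Lemma 4.3 with
$$
\varphi=\pm\big(1\{I=j\}-1/d\big),\qquad v=\frac1d,\qquad \lambda=\frac{\varepsilon}{16\tau d}\cdot\frac{\eta_k}{\eta_m}.
$$
This is allowed because $(\eta_k)$ is nonincreasing. Now use Lemma 4.2, the conditional Markov inequality, and a union bound over the at most $8dT^2$ choices of $(j,\pm,m,t)$. With probability at least $1-\delta/8$, all these choices satisfy
$$
\sum_{k=m}^{t-1}y_k\le\frac{C\tau d\,\alpha_m(\ell+R_m+A_{m:t})}{\varepsilon}. \tag{13}
$$
For $s\le m$, we have $\alpha_m\le\alpha_s$ and $R_m\le R_s+A_{s:m}$. So the right side of (13) is at most the last term of (7), which we denote by $B$.

Let $b_k=S_k/S_t$ for $s\le k<t$, and set $b_{s-1}=0$. These weights are nondecreasing and lie in $[0,1]$. Hence, along every trajectory on which (13) holds,
$$
\sum_{k=s}^{t-1}b_ky_k=\sum_{m=s}^{t-1}(b_m-b_{m-1})\sum_{k=m}^{t-1}y_k\le B .
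$$
By (6),
$$
\Delta_t=\frac{S_s}{S_t}\Delta_s+\sum_{k=s}^{t-1}b_k\eta_k\omega_k,\qquad \sum_{k=s}^{t-1}b_k\frac{\eta_k\rho_k}{d}=\frac{S_t-S_s}{S_t}\le1 .
$$
Since $\|\Delta_s\|_\infty\le d$, it follows that $\pm\Delta_t(j)\le dS_s/S_t+\varepsilon+B$. Lemma 4.1 now gives (7). ∎

**Proof of Theorem 3.2.** Apply (7) with $s=0$, $t=T$, and $\varepsilon/12$ in place of $\varepsilon$. The first hypothesis bounds the first term by $\varepsilon/12$ and implies $R\le\alpha T$. For small enough $c$, the second hypothesis then bounds the last term by $\varepsilon/12$. So $\|\Delta_T\|_\infty\le\varepsilon/4$, and Lemma 4.1 gives $R_T\le\varepsilon$. ∎

**Proof of Lemma 4.5.** Condition (3) implies $\ell\le T^{1-a}$ and $\tau d\le T^{2a-1}$, so $r\le1$. We work on the event that (7) holds for both $\varepsilon=1/8$ and $\varepsilon=r$. Its probability is at least $1-\delta/4$.

*A coarse bound.* Let $s=\lfloor\kappa T\rfloor$, where $\kappa=\big(\frac{1-a}{32d}\big)^{1/(1-a)}\le\frac14$. For $T/2\le t\le2T$, schedule (2) gives
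$$
R_s\le R+A_{0:s}\le R+\frac{T^{1-a}}{32d},\qquad \frac{T^{1-a}}{16}\le A_{s:t}\le CT^{1-a},\qquad \alpha_s\le(\kappa T)^{-a}.
$$
Substituting in (7) with $\varepsilon=1/8$ yields
$$
\|\Delta_t\|_\infty\le d\exp\Big(R-\frac{T^{1-a}}{32d}\Big)+\frac18+C\tau\,d^{1/(1-a)}\,T^{1-2a}.
$$
This is at most $1/2$ if the constant in (3) is large enough. In particular, $R_t\le2$ for $T/2\le t\le2T$.

*A sharper bound.* Fix $T\le t\le2T$. Let $s$ be the largest index with $A_{s:t}\ge d(2+\log(dT))$. This threshold is at most $3\ell$, while $A_{\lceil T/2\rceil:T}\ge T^{1-a}/8\ge3\ell$ by (3). So $s$ exists and $s\ge T/2$. It follows that $R_s\le2$, $A_{s:t}\le4\ell$, and $\alpha_s\le2T^{-a}$. Now (7) with $\varepsilon=r$ gives
$$
\|\Delta_t\|_\infty\le\frac1T+r+\frac{CHT^{-a}}{r}\le C_1r .\qquad∎
$$

### Step 4 (Analysis of the Averaged Error)

In this step, all sums over $t$ run from $T$ to $2T-1$.

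**Proof of Lemma 4.6.** Let $\xi_t=\Delta_t-\log(\mathbf 1+\Delta_t)$. On $\mathcal G$, we have the coordinatewise sandwich
$$
0\le\xi_t\le\Delta_t^2,\qquad T\le t\le2T .
$$
Monotonicity of the sup norm gives $\|\xi_t\|_\infty\le C_1^2r^2$.

Rearranging (6) gives $\rho_t\Delta_{t+1}=d\omega_t-d(\Delta_{t+1}-\Delta_t)/\eta_t$. Therefore
$$
\theta_{t+1}-\theta^*-(\log S_{t+1})\mathbf 1=d\omega_t-d\,\frac{\Delta_{t+1}-\Delta_t}{\eta_t}-\big[(\rho_t-1)\Delta_{t+1}+\xi_{t+1}\big].
$$
Since $|\rho_t-1|\le\|\Delta_t\|_\infty$, the bracket has sup norm at most $2C_1^2r^2$. Since $1/\eta_t$ is nondecreasing, summation by parts gives
$$
\Big\|\sum_t\frac{\Delta_{t+1}-\Delta_t}{\eta_t}\Big\|_\infty\le\frac{2C_1r}{\eta_{2T-1}}\le CrT^a .
$$
Average over $t$. The span ignores multiples of $\mathbf 1$ and is at most twice the sup norm, so the lemma follows. ∎

**Proof of Lemma 4.7.** We begin with a crude averaging bound. Suppose that $\pi(\varphi(\theta,\cdot))=0$ for all $\theta$ and that $|\varphi|\le b$. Apply Lemmas 4.2 and 4.3 to $\pm\varphi/b$, with $v=1$, $\varepsilon=r$, and $\lambda=r/(16\tau d)$. Outside an event of probability $\delta/(8d)$,
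$$
\frac1b\Big|\sum_t\rho_t\,\varphi(\theta_t,X_{t+1})\Big|\le r\sum_t\rho_t+\frac{C\tau d(\ell+R_T+A_{T:2T})}{r}.
$$
On $\mathcal G$, we have $\rho_t\le3/2$ and $\ell+R_T+A_{T:2T}\le CT^{1-a}$. Also $\tau dT^{-a}\le r^2$. Hence
$$
\Big|\frac1T\sum_t\rho_t\,\varphi(\theta_t,X_{t+1})\Big|\le Cbr . \tag{14}
$$
We will use (14) twice for each bin, at a total cost of $\delta/4$ in probability.

*The Poisson equation.* Fix $j$, and note that $d\omega_t(j)=\rho_t\phi_j(X_{t+1})$. Let $h=\sum_{k\ge0}K^k\phi_j$, so that $h-Kh=\phi_j$. By $\mathcal A_1$ and $\mathcal A_3$,
$$
\|K^k\phi_j\|_\infty\le d\min\{1,\ e^{-k/\tau}\pi_{\min}^{-1/2}\}.
$$
Summing over $k$ gives $\|h\|_\infty\le CH$.

Let $\Theta=\{\theta:\|w_\theta-\mathbf 1\|_\infty\le\min\{1/2,C_1r\}\}$. Put $\psi(\theta,\cdot)=0$ for $\theta\notin\Theta$, and otherwise put
$$
\psi(\theta,\cdot)=\phi_j-\frac{h-K_\theta h}{w_\theta}=\Big(1-\frac1{w_\theta}\Big)\phi_j+\frac{K_\theta h-Kh}{w_\theta}.
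$$
The first expression has $\pi$-mean zero, because $\pi/w_\theta$ is invariant for $K_\theta$. The second expression and (9) give $|\psi|\le CrH$. On $\mathcal G$,
$$
d\omega_t(j)=(h-K_{\theta_t}h)(X_{t+1})+\rho_t\,\psi(\theta_t,X_{t+1}).
$$
By (14), the average of the last term is at most $Cr^2H=CH^2T^{-a}$ in absolute value.

Next, consider the martingale sum
$$
M=\sum_t\big[h(X_{t+1})-K_{\theta_t}h(X_t)\big].
$$
We have
$$
\sum_t(h-K_{\theta_t}h)(X_{t+1})-M=K_{\theta_T}h(X_T)-K_{\theta_{2T}}h(X_{2T})+\sum_t(K_{\theta_{t+1}}-K_{\theta_t})h(X_{t+1}).
$$
By (9), the right side is at most $CH(1+A_{T:2T})\le CHT^{1-a}$ in absolute value. Thus
$$
\Big|\frac dT\sum_t\omega_t(j)\Big|\le\frac{|M|}{T}+CH^2T^{-a}. \tag{15}
$$

*The martingale.* Let $g=K(h^2)-(Kh)^2$. Then $0\le g\le CH^2$, and
$$
\pi(g)=\pi(h^2)-\pi\big((Kh)^2\big)=2\pi(\phi_jh)-\pi(\phi_j^2)=\sigma_j^2 .
$$
When $\theta_t\in\Theta$, (9) shows that the $t$-th increment of $M$ has conditional variance at most $g(X_t)+CrH^2$.

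Apply (14) to $g-\sigma_j^2$. Replacing $\rho_t$ by $1$ changes the average by at most $CrH^2$. Shifting the time index by one changes it by at most $CH^2/T\le CrH^2$. So the predictable quadratic variation of $M$ is at most
$$
\nu:=T(\sigma^2+CrH^2).
$$

We use the inequality of Freedman (1975) in the following form. For a martingale with increments bounded by $b$, the probability that its predictable quadratic variation is at most $\nu$ and its absolute value exceeds $\sqrt{2\nu L}+2bL/3$ is at most $2e^{-L}$.

Take $b=CH$ and $L=\log(4d/\delta)\le CH$. A union bound over $j$ costs $\delta/2$ and gives
$$
\frac{|M|}T\le\sigma\sqrt{\frac{2L}T}+CH\sqrt{\frac{rL}T}+\frac{CHL}T\le\sigma\sqrt{\frac{2L}T}+CH^2\,T^{-1/2-a/4}.
$$
Finally, $T^{-1/2-a/4}$ is the geometric mean of $T^{-a}$ and $T^{a/2-1}$, so it is at most their sum. Substituting in (15) proves the lemma. ∎

**Proof of Theorem 3.4.** With probability at least $1-\delta$, both $\mathcal G$ and the bound in Lemma 4.7 hold. Lemma 4.1 then gives (4). The right side of Lemma 4.6 equals
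$$
C\big(HT^{-a}+d\sqrt H\,T^{a/2-1}\big),
$$
and $d\le H$. Combining this with Lemma 4.7 and $\|\cdot\|_{\rm sp}\le2\|\cdot\|_\infty$ gives (5). ∎

## Appendix B: Proofs of Theorem 3.7 and Corollary 3.8

### B.1 The Original Schedule

The instance is a chain of tightly linked pairs of states with unequal masses. A large stepsize forces equal occupation within each pair. This creates a drift away from the remaining bin.

**The instance.** Let $\mathcal X=\{0,1,\dots,2n\}$, with $I(0)=3$ and $\mu(0)=3n/2$. For $x\ge1$:

- $\mu(x)=2$ if $x$ is odd, and $\mu(x)=1$ if $x$ is even;
- $I(x)=1$ if $x\equiv0,1\pmod4$, and $I(x)=2$ otherwise.

Each bin has mass $3n/2$. So $\theta_0=0$ gives $R=0$, and $\pi_{\min}=2/(9n)$.

For $1\le k\le n$, call $\{2k-1,2k\}$ the $k$-th *pair*, and give this edge weight $\gamma=1/4$. Give each remaining edge $\{2k,2k+1\}$ of the path weight $\gamma=1/n$. Each pair has one state in bin 1 and one in bin 2. An edge between consecutive pairs joins two states of the same bin.

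For neighbors $x,y$, let
$$
K_\theta(x,y)=\frac{\gamma(x,y)}{\mu(x)}\min\{1,e^{\theta(I(x))-\theta(I(y))}\},
$$
with the remaining probability on the diagonal. For $n\ge4$, this is a lazy Metropolis kernel. By Cauchy–Schwarz along the path,
$$
\operatorname{Var}_\pi(f)\le\Big(\sum_{\text{edges}}\frac1\gamma\Big)\sum_{\text{edges}}\gamma\,(f(x)-f(y))^2=(n^2+4n)\,\frac{9n}2\,\mathcal E_{\theta^*}(f).
$$
Hence $\tau\le9n^3$.

Start at $X_0=2n$ with $\alpha_t\equiv1$, and consider times before the first visit to $0$. Let $k_t=\lceil X_t/2\rceil$ be the index of the current pair, and define
$$
Y_t=\theta_t(I(2k_t))-\theta_t(I(2k_t-1)).
$$
Then $|Y_t|=|\theta_t(1)-\theta_t(2)|$, which changes by exactly one at each step. Fix a horizon $N$.

**The two weights stay close.** Let $m=\lfloor n/24\rfloor$. Among bins 1 and 2, call the one with larger $\theta_t$ the *higher* bin.

Suppose that $|Y_t|$ exceeds $2m$. Consider the stretch from its last visit to $m$ until it first exceeds $2m$. This stretch lasts more than $m$ steps, the higher bin does not change during it, and it ends in that bin. So one of two things occurs.

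- Some step of the stretch moves from the lower bin to the higher bin. At any given time with $|Y_t|\ge m$, this has conditional probability at most $e^{-m}$.
- The chain stays in the higher bin for $m$ consecutive steps. From that bin, it moves to the other state of its pair with probability at least $1/8$. From any given time, such a run therefore has probability at most $(7/8)^m$.

Hence $|Y_t|\le n/12$ up to time $N$, except with probability at most $N(e^{-m}+(7/8)^m)$.

**The chain drifts away from $0$.** Let $\chi_t=(-1)^{X_t}$ and $J_t=1\{k_{t+1}\ne k_t\}$. Consecutive pairs list the two bins in opposite orders, so
$$
Y_{t+1}=(1-2J_t)Y_t+\chi_{t+1}.
$$
Define $G_t=k_t-\frac3{4n}(Y_t-\chi_t)$. Then
$$
G_{t+1}-G_t=k_{t+1}-k_t-\frac{3\chi_t}{4n}+\frac{3J_tY_t}{2n}.
$$

Suppose that $1<k_t<n$ and $|Y_t|\le n/12$. Moves between pairs are always accepted. From an even state, $k_t$ increases with probability $1/n$. From an odd state, it decreases with probability $1/(2n)$. Its conditional drift is thus $(1+3\chi_t)/(4n)$, and $\mathbb E[J_t\mid\mathcal F_t]\le1/n$. It follows that $|G_{t+1}-G_t|\le2$ and
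$$
\mathbb E[G_{t+1}-G_t\mid\mathcal F_t]\ge\frac1{8n},\qquad \mathbb E[(G_{t+1}-G_t)^2\mid\mathcal F_t]\le\frac5n .
$$
Since $e^{-u}\le1-u+u^2$ for $|u|\le1$, the process $e^{-G_t/40}$ is a supermartingale until $k_t\in\{1,n\}$ or $|Y_t|>n/12$. Up to and including this stopping time, $|G_t-k_t|\le1/2$.

Now start from any time at which $k_t=n-1$ and $|Y_t|\le n/12$. By optional stopping, the process stops at pair 1 with probability at most $e^{-(n-3)/40}$. To reach $0$, the chain must at some point travel from pair $n-1$ to pair 1 without returning to pair $n$. A union bound over starting times gives
$$
\mathbb P(\text{bin 3 is visited by time }N)\le N\big(e^{-m}+(7/8)^m+e^{-(n-3)/40}\big).
$$
Taking $N=\lceil e^{cn}\rceil$ with $c$ small proves Theorem 3.7. ∎

### B.2 The Permanent

For the matching chain, $d\le n^2+1$, $R\le\log n!$, and $\pi_{\min}\ge1/(d\cdot n!)$. The mixing theorem quoted in Section 3.3 gives $\tau\le n^{O(1)}$. Assumptions $\mathcal A_1$ and $\mathcal A_2$ hold by Remark 3.1.

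Find a perfect matching $u_1v_1,\dots,u_nv_n$ of $G$. Let $G_k$ be the graph obtained by deleting the vertices of its first $k$ edges, and let $N_k\ge1$ be the number of perfect matchings of $G_k$. In particular, $N_n=1$.

In $G_{k-1}$, the bin of perfect matchings has size $N_{k-1}$. The bin with uncovered vertices $u_k,v_k$ has size $N_k$. Run (1) on $G_{k-1}$, starting from the known perfect matching. By (4), it estimates $\log(N_{k-1}/N_k)$ within $\varepsilon/n$, with probability at least $1-\delta/n$, after a number of steps polynomial in $n$, $1/\varepsilon$, and $\log(1/\delta)$.

The sum of these $n$ estimates is within $\varepsilon$ of $\log N_0$ with probability at least $1-\delta$. This proves Corollary 3.8. ∎
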